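# No Small Semidefinite Program Approximates Independent Set within a Factor $\Delta^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazzi, Fiorini, Pokutta and Svensson observed that a small linear program tailored to an $n$-vertex graph approximates independent set within a factor $2\sqrt n$, roughly the square root of what efficient algorithms can achieve. We ask how much such tailoring gains in terms of the maximum degree $\Delta$, where the algorithmic threshold is $\tilde\Theta(\Delta/\log^2\Delta)$.

Tailoring still beats efficient algorithms: every bounded-degree graph has a linear-size semidefinite relaxation with factor $\tilde O(\Delta/\log^3\Delta)$. Our main result is that it cannot improve the exponent. There are graphs of maximum degree $\Delta$ on which every linear or semidefinite relaxation with factor $\Delta^{1-\varepsilon}$ has size $2^{n^{\Omega(1)}}$. These graphs have logarithmic girth, and on all such graphs the square root returns at subexponential size: linear programs of size $2^{n^{1-\Omega(1)}}$ achieve factor $O(\sqrt\Delta)$.

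**Keywords:** Bounded-degree graphs, Extended formulations, Independent set, Preprocessing, Semidefinite programming.

## 1 Introduction

Fix a graph $G=(V,E)$ on $n$ vertices. We want a single convex program that estimates the independence number $\alpha(H)$ of every induced subgraph $H$ of $G$. Its constraints may depend on $G$ in any way, while $H$ enters only through the objective. The simplest example is

$$\max\Big\{\sum_{v\in V(H)}x_v \;:\; x\in[0,1]^V\Big\},$$

which overestimates $\alpha(H)$ by a factor of at most $n$. Building on Feige and Jozeph [FJ14], Bazzi, Fiorini, Pokutta and Svensson [BFPS15, Section 5] reduced this factor to $2\sqrt n$ with $O(n)$ inequalities. Their linear program (LP) is NP-hard to write down, which is why it can beat the $n^{1-\varepsilon}$ hardness of approximation.

If $G$ has maximum degree $\Delta$, the simple program above has factor $\Delta+1$. Efficient algorithms reach $\tilde O(\Delta/\log^2\Delta)$ [BGG15], and doing better than order $\Delta/\log^2\Delta$ is NP-hard under randomized reductions [AKS11, BK19]. Can a small program tailored to $G$ again gain a square root, and reach $\sqrt\Delta$? Can it gain anything at all?

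### Contribution

We answer both questions. Throughout, $\Delta$ is a sufficiently large constant, logarithms are binary, and $O(\cdot)$ hides absolute constants. Our main result covers semidefinite programs (SDPs), and hence LPs.

**Theorem 1.1.** *There is $c=c(\Delta)>0$ such that, for infinitely many $n$, some $n$-vertex graph $G$ of maximum degree at most $\Delta$ and girth at least $\frac1{12}\log_\Delta n$ has the following property. Every SDP relaxation of independent set on $G$ of size less than $2^{n^c}$ has approximation factor at least*
$$\Delta\big/2^{O(\log^{3/4}\Delta)}.$$

Nevertheless, tailoring gains almost a logarithmic factor over the NP-hardness threshold.

**Theorem 1.2.** *Let $\lambda=\log\log\Delta/\log\Delta$. On every $n$-vertex graph of maximum degree at most $\Delta$, independent set has an LP relaxation with factor $O(\lambda^2\Delta)$ and an SDP relaxation with factor $O(\lambda^3\Delta)$, both of size $O(2^\Delta n)$.*

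On graphs without short cycles, larger programs recover the full square root.

**Theorem 1.3.** *On every $n$-vertex graph of maximum degree at most $\Delta$ and girth at least $g$, independent set has an LP relaxation with factor $O(\sqrt\Delta)$ and size $n^{O(1+n/2^g)}$.*

Thus the graphs of Theorem 1.1 have intermediate complexity. For every factor between $O(\sqrt\Delta)$ and $\Delta^{1-o(1)}$, their smallest LP and smallest SDP both have size between $2^{n^c}$ and $2^{n^{1-c}}$, for some $c=c(\Delta)>0$.

### Related work

Bazzi et al. [BFPS15] ruled out polynomial-size LPs and SDPs at every constant factor. The work of Kothari, Meka and Raghavendra [KMR17] raises the LP bound to $2^{n^{\Omega(1)}}$. Braun, Pokutta and Zink [BPZ15] considered a degree bound on the instances $H$, but not on $G$. Göös, Jain and Watson [GJW18] treated exact LP formulations for bounded-degree $G$.

The closest result is due to Pelleriti and Pokutta [PP26], who build on Kothari and Lin [KL26]. For every constant factor they give graphs, of degree bounded in terms of that factor, that require SDPs of size $2^{\Omega(n)}$. Theorem 1.1 has a weaker size bound but determines the exponent of $\Delta$. Its proof uses their general rank bound.

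The best previous guarantees that we know of are $\tilde O(\Delta/\log\Delta)$ for LPs and $\tilde O(\Delta/\log^2\Delta)$ for SDPs, due to Bansal [Ban15] and Bansal, Gupta and Guruganesh [BGG15]. Theorem 1.2 combines their analysis with a new preprocessing step.

### Outline

The usual conflict graphs [FGLSS96] meet a barrier at $\sqrt\Delta$. Informally, each constraint has $1/q$ possible right-hand sides. All of them appear in $G$, and an instance keeps one. A random assignment satisfies a $q$ fraction of the constraints, so the gap is at most $1/q$. A vertex of the instance retains about $q\Delta$ neighbors, so the gap is also at most about $q\Delta$.

To pass this barrier, we let each vertex remember many constraints, and let adjacent vertices differ in at most two of them. An instance is then a tiny part of $G$ that retains a $\Delta^{-o(1)}$ fraction of the degree. The difficulty is to find enough conflicts between such similar vertices. We find them between pairs in which each vertex remembers a constraint that the other has dropped (Section 3). Random sparsification then gives Theorem 1.1 (Section 4). Section 5 proves the upper bounds.

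Several ingredients have precedents. Changing a tuple one entry at a time appears in [DS05], and testing a few linear forms modulo known equations in [KMS17]. Random constraints from pairwise independent codes appear in [Tul09], and sparsified conflict graphs in [Tre01, AKS11].

## 2 Preliminaries

### 2.1 Relaxations

We use the model of [BPZ15, BFPS15], with one instance for each induced subgraph.

**Definition 2.1.** An *SDP relaxation* of independent set on $G$ consists of:

- a region $K=\{y:A(y)\succeq0\}$, where $A$ is an affine map into real symmetric matrices;
- a point $y^I\in K$ for each independent set $I$ of $G$;
- an affine function $f_H$ for each induced subgraph $H$, with $f_H(y^I)=|I\cap V(H)|$ for all $I$.

Its *size* is the order of the matrices. It has *factor* $\rho$ if $f_H\le\rho\,\alpha(H)$ on $K$ for every $H$. An *LP relaxation* is one in which the matrices are diagonal.

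A lower bound in this model also applies to relaxations that handle arbitrary vertex weights.

### 2.2 Positive semidefinite rank

The *psd rank* of a matrix $M$ is the least order of positive semidefinite matrices $A_i,B_j$ with $M_{ij}=\operatorname{tr}(A_iB_j)$. We use two known results.

**Theorem 2.2** (Factorization [GPT13, BPZ15]). *Suppose a relaxation of size $S$ satisfies $f_H\le\kappa$ on $K$ for all $H$ in some family. Then the matrix $(\kappa-|I\cap V(H)|)_{H,I}$, with $H$ in that family, has psd rank at most $S+1$.*

A random string is *$k$-wise uniform* if any $k$ of its entries are independent and uniform.

**Theorem 2.3** (Special case of [PP26, Main Theorem 1]). *For each $0<\nu<1/2$ there is $c_\nu>0$ with the following property. Let $\phi,\psi$ map finite sets into $\{0,1\}^N$, and suppose that both are $2k$-wise uniform on a uniformly random input, where $k\ge1$. Let $M_{xy}=F_y(\phi(x))\in[0,1]$, where each $F_y$ is a real polynomial of degree at most $k$. Suppose that $\mathbb E[F_y(z)]\le-1/4$ when $y$ is uniform and $z$ is obtained from $\psi(y)$ by flipping each bit independently with probability $\nu$. Then $M$ has psd rank at least $c_\nu e^{c_\nu k}$.*

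## 3 A Conflict Graph with Slowly Changing Constraints

### 3.1 The constraint satisfaction problem

Fix an integer $s\ge13$, and put
$$\delta=2^{-s^4},\qquad r=s^2,\qquad t=\delta^{-3},\qquad b=3s^3+8s.$$
Eventually $\Delta$ will be $2^{O(s^3)}/\delta$, so we can afford to lose factors of $2^{O(s^3)}$.

Let $\mathbb F$ be the field with $2^{2s}$ elements. Let $C\subseteq\mathbb F^r$ consist of the evaluations of polynomials of degree at most one at $r$ distinct points. Then $C$ has dimension $4s$ over $\mathbb F_2$, and a codeword with two zero entries is zero. Hence $\mathbb F^r=C\oplus Z$, where $Z=\{0\}^2\times\mathbb F^{r-2}$ and $|Z|\le2^{2s^3}$. Let $\pi:\mathbb F^r\to C$ and $\sigma:\mathbb F^r\to Z$ be the two projections.

The variables take values in $\mathbb F$ and form disjoint sets $X_1,\dots,X_r$, each of size $m$. A *scope* is a tuple $e=(e_1,\dots,e_r)\in X_1\times\dots\times X_r$. For an assignment $x$, write $x_e=(x(e_1),\dots,x(e_r))$. Given a list $\mathcal E$ of scopes and right-hand sides $z\in Z^{\mathcal E}$, the constraints are $\sigma(x_e)=z_e$ for $e\in\mathcal E$. Let $\operatorname{Val}_z(x)$ be the fraction of them that $x$ satisfies. For $W\subseteq X_p$, let $\mu(W)=\Pr_{e\in\mathcal E}[e_p\in W]$.

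**Definition 3.1.** A vector $z\in Z^{\mathcal E}$ is *good* if, for all assignments $a$, all sets $W_p\subseteq X_p$ and all $Y\subseteq Z$,
$$\Big|\Pr_{e\in\mathcal E}\big[e_p\in W_p\ \forall p,\ \ \sigma(a_e)+z_e\in Y\big]-\frac{|Y|}{|Z|}\prod_{p=1}^r\mu(W_p)\Big|\le\frac\delta8. \tag{3.1}$$

**Lemma 3.2.** *There are $d,\gamma>0$, depending only on $s$, such that for all large $m$ some list $\mathcal E$ of $dm$ scopes has the following properties.*

1. *There is a good vector $z^0$.*
2. *For uniform $x$, the string $\psi(x)=(\sigma(x_e))_{e\in\mathcal E}$ is $\lfloor\gamma m\rfloor$-wise uniform.*

The proof is a standard probabilistic argument and appears in Appendix A. Fix such $\mathcal E$ and $z^0$. Every vector $z^0+\psi(x)$ is good, as one sees by replacing $a$ with $a+x$ in (3.1).

We need two counting facts.

**Claim 3.3.** *There are injective $\mathbb F_2$-linear maps $M_1,\dots,M_t:C\to\mathbb F_2^b$ whose images $P_i$ satisfy $\dim(P_i\cap P_j)\le s$ for $i\ne j$.*

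*Proof.* A subspace of dimension $4s$ has at most $2^{4s(s+1)}$ subspaces of dimension $s+1$. Each lies in a random $4s$-dimensional subspace of $\mathbb F_2^b$ with probability at most $2^{(4s-b)(s+1)}$. The product is $2^{-3s^3(s+1)}<1/t$, so the $P_i$ can be chosen greedily. ∎

Let $T\subseteq[r]$ have size $5s$. Call $y\in\mathbb F^r$ *$T$-frustrated* if, for every affine $\mathbb F_2$-subspace $U\subseteq C$ of dimension at most $s$, some $p\in T$ has $y_p\notin\{u_p:u\in U\}$. Adding a codeword preserves this property, so it depends only on $\sigma(y)$.

**Claim 3.4.** *At least half of the elements of $Z$ are $T$-frustrated.*

*Proof.* There are at most $|C|^{s+1}=2^{4s(s+1)}$ choices of $U$. For each, a uniform $y\in\mathbb F^r$ violates the condition with probability at most $(2^s/|\mathbb F|)^{5s}=2^{-5s^2}$. The union bound gives $2^{4s-s^2}\le1/2$. ∎

### 3.2 Systems and conflicts

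**Definition 3.5.** A *system* is a triple $(\omega,\zeta,c)$ in $\mathcal V=\mathcal E^t\times Z^t\times\mathbb F_2^b$. An assignment $x$ *solves* it if
$$\sigma(x_{\omega_i})=\zeta_i\quad\text{for all }i\in[t],\qquad\text{and}\qquad\sum_{i=1}^tM_i\,\pi(x_{\omega_i})=c.$$
Two systems *conflict* if they are distinct and have no common solution.

For $z\in Z^{\mathcal E}$, let $\mathcal V_z$ consist of the systems with $\zeta_i=z_{\omega_i}$ for all $i$. We write its elements as pairs $(\omega,c)$.

A *step* from $\eta\in\mathcal E^t$ chooses $i\in[t]$ and $p\in[r]$ uniformly. It then replaces $\eta_i$ by a uniform scope of $\mathcal E$ with the same $p$th variable. The transition matrix of a step is symmetric. Consider the following distribution on pairs in $\mathcal V_z$.

> 1. Choose $\eta\in\mathcal E^t$ uniformly.
> 2. Take two independent steps from $\eta$, arriving at $\omega$ and $\omega'$ respectively.
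> 3. Choose $c,c'\in\mathbb F_2^b$ independently and uniformly.
> 4. Output $v=(\omega,c)$ and $v'=(\omega',c')$.

For $f:\mathcal V_z\to[0,1]$, define
$$Q(f)=\mathbb E\big[f(v)f(v')\,\mathbf 1\{v,v'\text{ conflict}\}\big].$$
The next lemma says that every set of density $\delta$ spans almost a $\delta^2$ fraction of conflicting pairs, as it would in a random graph.

**Lemma 3.6** (Soundness). *If $z$ is good and $f$ has mean $\delta$, then $Q(f)\ge2^{-13s^3}\delta^2$.*

*Proof.* A *context* for position $i$ consists of the other $t-1$ scopes $\eta_{-i}$ and a coset $A=c_A+P_i$, with a fixed representative $c_A$. The systems in this context are
$$v(e,u)=\big((\eta_{-i},e),\ c_A+M_iu\big),\qquad e\in\mathcal E,\ u\in C,$$
where $e$ is placed in position $i$. We say that $v(e,u)$ *claims* the value $u_p+(z_e)_p$ for the variable $e_p$.

*Decoding a context.* Fix a context, and let $\beta$ be the mean of $f$ on it. For a variable $w\in X_p$ and $y\in\mathbb F$, put
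$$h(w,y)=\mathbb E_{e,u}\big[f(v(e,u))\,\mathbf 1\{u_p+(z_e)_p=y\}\ \big|\ e_p=w\big],$$
with $h(w,y)=0$ if $w$ occurs in no scope. Let $a(w)$ maximize $h(w,\cdot)$, and let
$$W_p=\Big\{w\in X_p:\sum_yh(w,y)\ge\frac\beta{2r}\Big\},\qquad\tau=\frac\beta{2r|\mathbb F|}.$$
Then
$$h(w,a(w))\ge\tau\qquad\text{for all }w\in W_p. \tag{3.2}$$

For each $p$, the scopes with $e_p\notin W_p$ contribute at most $\beta/(2r)$ to $\beta$. Hence at least a $\beta/2$ fraction of the scopes lie in $W_1\times\dots\times W_r$.

Suppose that $\beta\ge\delta/2$. By (3.1) with $Y=Z$, we have $\prod_p\mu(W_p)\ge\delta/8$. Let $T$ consist of the $5s$ indices with largest $\mu(W_p)$. Then
$$\prod_{p\in T}\mu(W_p)\ge(\delta/8)^{5s/r}\ge2^{-5s^3}/8.$$
Call a scope $e$ *marked* in this context if $e_p\in W_p$ for all $p\in T$ and $a_e+z_e$ is $T$-frustrated. Apply (3.1) with $W_p$ replaced by $X_p$ for $p\notin T$. By Claim 3.4, the marked fraction is at least
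$$2^{-5s^3}/16-\delta/8\ge2^{-5s^3}/32.$$
In contexts with $\beta<\delta/2$, no scope is marked.

For $\eta\in\mathcal E^t$, define
$$\theta_i(\eta)=\mathbb E_A\big[\tau(\eta_{-i},A)\cdot\mathbf 1\{\eta_i\text{ is marked in }(\eta_{-i},A)\}\big]\in[0,1],$$
where $A$ is a uniform coset of $P_i$. The mean of $\beta$ over contexts is $\delta$, so the mean of $\beta\,\mathbf 1\{\beta\ge\delta/2\}$ is at least $\delta/2$. Therefore
$$\mathbb E_\eta\,\theta_i(\eta)\ge\frac{2^{-5s^3}}{32}\cdot\frac{\delta}{4r|\mathbb F|}\ge2^{-6s^3}\delta. \tag{3.3}$$

*Two marked positions give conflicts.* Fix $\eta$, positions $i\ne j$, and cosets $A$ of $P_i$ and $A'$ of $P_j$. Suppose that $\eta_i$ is marked in $(\eta_{-i},A)$ and $\eta_j$ is marked in $(\eta_{-j},A')$. Let $a,T,\tau$ refer to the first context and $T',\tau'$ to the second.

By Claim 3.3, the set
$$U=\{u\in C:c_A+M_iu\in A'\}$$
is empty or an affine subspace of dimension at most $s$. By frustration there is $p\in T$ such that the variable $w=(\eta_i)_p$ satisfies
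$$a(w)+(z_{\eta_i})_p\notin\{u_p:u\in U\}. \tag{3.4}$$
Let $v=v(e,u)$ be a system in the first context with $e_p=w$ that claims $a(w)$ for $w$. Let $v'$ be any system in the second context. We show that they conflict.

If $v=v'$, then $e=\eta_i$ and $u\in U$, contrary to (3.4). Suppose next that $x$ solves both. Since $v$ contains the scope $e$ and $v'$ contains the scope $\eta_i$, we have, in characteristic two,
$$\pi(x_e)=x_e+z_e,\qquad\pi(x_{\eta_i})=x_{\eta_i}+z_{\eta_i}.$$
Put $c^*=\sum_{l=1}^tM_l\,\pi(x_{\eta_l})$. The last equation of $v'$ gives $c^*\in A'$. The last equation of $v$ gives $c^*=c_A+M_iu^*$, where $u^*=u+\pi(x_e)+\pi(x_{\eta_i})$. Thus $u^*\in U$. In coordinate $p$ the two occurrences of $x(w)$ cancel, so
$$u^*_p=u_p+(z_e)_p+(z_{\eta_i})_p=a(w)+(z_{\eta_i})_p.$$
This contradicts (3.4).

*Counting.* In the distribution defining $Q$, condition on $\eta$, on the positions $i\neq j$ of the two steps, and on the cosets $A\ni c$ and $A'\ni c'$. Suppose that both scopes are marked. Choose $p$ as above and fix any $p'\in T'$.

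The steps use $p$ and $p'$ with probability $r^{-2}$. Given this, $v$ and $v'$ are independent. By (3.2), the expectation of $f(v)\,\mathbf 1\{v\text{ claims }a(w)\text{ for }w\}$ is at least $\tau$, and that of $f(v')$ is at least $\tau'$. Averaging over everything we conditioned on gives
$$Q(f)\ge\frac1{r^2t^2}\,\mathbb E_\eta\sum_{i\ne j}\theta_i(\eta)\theta_j(\eta)\ge\frac1{r^2}\bigg(\mathbb E_\eta\Big(\frac1t\sum_i\theta_i(\eta)\Big)^2-\frac1t\bigg).$$
By Cauchy–Schwarz and (3.3), this is at least $r^{-2}(2^{-12s^3}\delta^2-\delta^3)$. For $s\ge13$, it is at least $2^{-13s^3}\delta^2$. ∎

## 4 SDP-Hardness of Independent Set in Bounded-Degree Graphs

### 4.1 The host graph

Given $\Delta$, let $s$ be the largest integer with $2^{s^4+18s^3}\le\Delta$. Then $\log\Delta=s^4+O(s^3)$.

Let $P$ be the square of the transition matrix of a step. For systems $v=(\omega,\zeta,c)$ and $v'=(\omega',\zeta',c')$, set
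$$\operatorname{wt}(v,v')=2^{-b}P(\omega,\omega')$$
if they conflict and $\zeta_i=\zeta'_i$ whenever $\omega_i=\omega_i'$. Otherwise set $\operatorname{wt}(v,v')=0$. These weights are symmetric and do not depend on $z$. Two steps change at most two positions, so
$$\sum_{v'\in\mathcal V}\operatorname{wt}(v,v')\le|Z|^2. \tag{4.1}$$
Inside $\mathcal V_z$ the condition on $\zeta,\zeta'$ holds automatically, so
$$\sum_{v,v'\in\mathcal V_z}\operatorname{wt}(v,v')f(v)f(v')=|\mathcal V_z|\,Q(f). \tag{4.2}$$

**Definition 4.1** (Host graph). Put $n_0=|\mathcal V|$, $B=n_0^2$ and $D=\Delta/(6|Z|^2)$. Replace each system by a *cloud* of $B$ vertices, giving $n=n_0^3$ vertices in total. Join each pair of vertices from the clouds of $v$ and $v'$ independently with probability $D\operatorname{wt}(v,v')/B$, and call the result $G_0$.

A vertex is *bad* if, in $G_0$, it has degree above $\Delta$ or lies on a cycle of length at most $\frac14\log_\Delta n_0$. The graph $G$ is obtained by deleting all edges incident to bad vertices.

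By construction, $G$ has the degree and girth required by Theorem 1.1. Let $H_z$ be its subgraph induced by the clouds of $\mathcal V_z$. It has $n_1=|\mathcal E|^t2^bB$ vertices.

**Lemma 4.2.** *With probability tending to one as $m\to\infty$, every good $z$ satisfies $\alpha(H_z)\le3\delta n_1$.*

*Proof.* By (4.1), expected degrees in $G_0$ are at most $\Delta/6$. By the Chernoff bound, a given degree exceeds $\Delta$ with probability at most $2^{-\Delta}\le\delta/2$. Degrees within a cloud are independent, since a cloud spans no edges. By Hoeffding's inequality and a union bound, with high probability each cloud has at most $\delta B$ vertices of degree above $\Delta$.

The expected number of $\ell$-cycles through a given vertex is at most $\Delta^{\ell-1}D/B\le\Delta^\ell/B$. The expected number of vertices on short cycles is therefore at most $2n_0^{5/4}=o(B)$. Hence, with high probability, each cloud has at most $2\delta B$ bad vertices.

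Now fix a good $z$ and a set $S\subseteq V(H_z)$ of size $\delta n_1$, which is an integer. Let $f(v)$ be the fraction of the cloud of $v$ that lies in $S$. By (4.2) and Lemma 3.6, the expected number of edges of $G_0$ inside $S$ is
$$\tfrac12Dn_1Q(f)\ge\frac{2^{s^3}}{12}\,\delta n_1\ge2s^4\delta n_1.$$
Here we used $D\ge2^{14s^3}/(6\delta)$. So $S$ is independent in $G_0$ with probability at most $\exp(-2s^4\delta n_1)$.

There are at most $(e/\delta)^{\delta n_1}\le\exp(s^4\delta n_1)$ sets $S$, and at most $|Z|^{|\mathcal E|}=\exp(o(n_1))$ vectors $z$. With high probability, none of these sets is independent in $G_0$. An independent set of $H_z$ then has at most $2\delta n_1$ bad vertices and fewer than $\delta n_1$ others. ∎

### 4.2 Hardness

*Proof of Theorem 1.1.* Fix $G$ satisfying Lemma 4.2. For an assignment $x$, let $I_x$ be the union of the clouds of all systems that $x$ solves. Edges join only conflicting systems, so $I_x$ is independent.

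If $x$ satisfies all $t$ constraints of a tuple $\omega$, it solves exactly one system $(\omega,c)\in\mathcal V_z$. Otherwise it solves none. Hence
$$|I_x\cap V(H_z)|=2^{-b}n_1\operatorname{Val}_z(x)^t.$$

Consider a relaxation of size $S$ with factor
$$\rho=\frac{2^{-b}}{6\delta}=\Delta\big/2^{O(\log^{3/4}\Delta)}.$$
For good $z$, its value on $H_z$ is at most $2^{-b}n_1/2$. Define
$$F_y(z)=\tfrac12-\operatorname{Val}_z(y)^t,\qquad M_{xy}=F_y\big(z^0+\psi(x)\big),$$
where $x$ and $y$ range over assignments. The entries of $M$ lie in $[0,1/2]$. By Theorem 2.2, its psd rank is at most $S+1$.

Write the elements of $Z$ in a basis over $\mathbb F_2$, using at most $2s^3$ bits each. Then $F_y$ is a polynomial of degree at most $2s^3t$. By Lemma 3.2, the bit strings $z^0+\psi(x)$ and $\psi(y)$ are $2k$-wise uniform for $k=\lfloor\gamma m/2\rfloor$. This $k$ exceeds the degree when $m$ is large.

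Obtain $z$ by flipping each bit of $\psi(y)$ with probability $\nu=1/(8s^3t)$. Any given $t$ right-hand sides are all unchanged with probability at least $3/4$. So $\mathbb E\operatorname{Val}_z(y)^t\ge3/4$, and $\mathbb E F_y(z)\le-1/4$.

Theorem 2.3 now gives $S+1\ge c_\nu e^{c_\nu k}$. Finally, $n$ equals $m^{3t}$ times a constant depending on $\Delta$. Thus $S\ge2^{n^{1/(4t)}}$ for large $m$. ∎

## 5 Upper bounds

Each relaxation in this section has variables $x\in[0,1]^V$, possibly among others. An independent set is represented by its indicator vector. The objective for $H$ is $x(H)=\sum_{v\in V(H)}x_v$. We abbreviate $\alpha=\alpha(H)$.

### 5.1 Beating efficient algorithms

As in [Ban15, BGG15], we use two known results about a graph $F$ of maximum degree at most $d$, where $d\ge2$.

- **Alon [Alo96].** If every neighborhood in $F$ is $k$-colorable, then $\alpha(F)=\Omega\big(|V(F)|\log d\,/\,(d\log(k+1))\big)$.
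- **Halperin [Hal02]** (see [BGG15, Theorem 2.1]). Let $Y\succeq0$ be indexed by $\{0\}\cup V(F)$, with $Y_{00}=1$, $Y_{0v}=Y_{vv}$ for all vertices, and $Y_{uv}=0$ for all edges. If $N$ vertices have $Y_{vv}\ge\xi$, where $0\le\xi\le1/2$, then $\alpha(F)=\Omega\big(Nd^{2\xi-1}/\sqrt{\log d}\big)$.

Put
$$L=\log\Delta,\qquad\varepsilon=L^{-4},\qquad D_1=16\lambda\Delta,\qquad D_2=2\varepsilon\Delta.$$

**Preprocessing.** Start with $E'=E$. Look for disjoint nonempty sets $I,J\subseteq V$, with $I$ independent in $G$, such that in $(V,E')$:

- each vertex of $I$ has at least $D_1$ neighbors in $J$;
- each vertex of $J$ has at least $D_2$ neighbors in $I$.

Record the pair $(I,J)$, and remove from $E'$ all edges between $I$ and $J$. Repeat until no such pair exists.

The removed edges can be avoided by sampling, without much increase in the density of the others.

**Lemma 5.1.** *Let $q=\Delta^{-1/4}/2$. There is a random set $R\subseteq V$ that spans no edge of $E\setminus E'$, contains each vertex with probability $q$, and spans each edge of $E'$ with probability at most $2q^2$.*

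*Proof.* Declare each recorded pair *open* independently with probability $\varepsilon$. A vertex *survives* if all pairs containing it in $I$ are open and all pairs containing it in $J$ are closed. The two ends of a removed edge never both survive.

A vertex lies in at most $\Delta/D_1$ recorded sets $I$ and at most $\Delta/D_2$ recorded sets $J$. So it survives with probability at least
$$\varepsilon^{\Delta/D_1}(1-\varepsilon)^{\Delta/D_2}\ge\Delta^{-1/4}\cdot\tfrac12=q.$$
Thin the survivors independently so that each vertex lies in $R$ with probability exactly $q$.

The ends of an edge of $E'$ never lie in the same set $I$, nor on opposite sides of a pair. So the only pairs they share contain both of them in $J$. Hence both lie in $R$ with probability at most $q^2(1-\varepsilon)^{-\Delta/D_2}\le2q^2$. ∎

**The LP.** For each ordered pair $(u,v)$ with $uv\in E'$, introduce variables $f_{uv},g_{uv}\ge0$. Impose
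$$x_u=f_{uv}+g_{uv},\qquad\sum_vf_{uv}\le D_1x_u,\qquad\sum_ug_{uv}\le D_2. \tag{5.1}$$
For each vertex $v$, also require the restriction of $x$ to $N_G(v)$ to be a convex combination of indicator vectors of independent sets. The total size is $O(2^\Delta n)$.

To see that (5.1) is valid, take an independent set $I$ and the bipartite graph of $E'$-edges between $I$ and $V\setminus I$. Since the preprocessing has stopped, each nonempty induced subgraph of this graph has a vertex in $I$ of degree below $D_1$ or a vertex outside $I$ of degree below $D_2$. Delete such vertices one at a time, and charge each edge to the end deleted first. For $u\in I$, set $f_{uv}=1$ if $uv$ is charged to $u$, and $g_{uv}=1$ otherwise. Set all other $f$ and $g$ variables to zero. Then (5.1) holds.

**Lemma 5.2.** *Let $x$ be feasible and $y\ge L^{-3}$. The set $X=\{v\in V(H):y<x_v\le2y\}$ has size $O(\lambda^2\Delta\,\alpha)$.*

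*Proof.* Let $X$ span $e'$ edges of $E'$. Summing (5.1) over the ordered pairs in $X$ gives $2ye'\le(2yD_1+D_2)|X|$. Since $D_2/(2y)\le\Delta/L\le D_1$, we obtain $e'\le2D_1|X|$.

Let $\Phi(S)=|S|-|E(G[S])|/(8qD_1)$. By Lemma 5.1, $\mathbb E\,\Phi(X\cap R)\ge q|X|/2$. Take an outcome that attains this bound. Deleting a vertex of degree above $d=8qD_1$ increases $\Phi$. We therefore find $X'\subseteq X$ of size at least $q|X|/2$ that induces maximum degree at most $d$. Note that $d\ge\sqrt\Delta$.

For a vertex $v$, draw $\lceil L^4\rceil$ independent sets from the convex combination on $N_G(v)$. Each neighbor of $v$ in $X'$ is missed by all of them with probability at most $e^{-L}<1/\Delta$. So neighborhoods in $G[X']$ are $\lceil L^4\rceil$-colorable. Alon's theorem gives
$$\alpha=\Omega\Big(\frac{q|X|}{qD_1}\cdot\frac L{\log L}\Big)=\Omega\Big(\frac{|X|}{\lambda^2\Delta}\Big).\qquad∎$$

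*Proof of Theorem 1.2.* Since $|V(H)|\le(\Delta+1)\alpha$, the vertices with $x_v\le L^{-3}$ contribute $O(\Delta\alpha/L^3)$ to $x(H)$. Apply Lemma 5.2 with $y=2^jL^{-3}<1$ for $j=0,1,\dots$. The class of $y$ contributes $O(y\lambda^2\Delta\alpha)$. Summing this geometric series proves the LP bound.

For the SDP, add a matrix $Y$ for $G$ as in Halperin's result, with $Y_{vv}=x_v$. The classes with $y<3\lambda$ contribute $O(\lambda^3\Delta\alpha)$ in total. In all later classes $x_v\ge3\lambda$. Halperin's result, applied to $H$, bounds the number of such vertices by $O(\Delta^{1-6\lambda}\sqrt L\,\alpha)=O(\Delta\alpha/L^5)$. ∎

### 5.2 The square root for large girth

We use a standard inequality from the theory of graph entropy [CKLMS90].

**Lemma 5.3.** *For each $W\subseteq V$ there is one linear inequality, valid for independent sets, which together with $x\in[0,1]^V$ implies $x(V(H)\cap W)\le\sqrt{|W|\,\alpha(H)}$ for every $H$.*

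*Proof.* Let $y$ maximize $\sum_{v\in W}\ln y_v$ over the convex hull of the independent sets of $G[W]$. First-order optimality shows that $\sum_{v\in W}x_v/y_v\le|W|$ is valid. By Cauchy–Schwarz, with both sums over $V(H)\cap W$,
$$x(V(H)\cap W)^2\le\sum\frac{x_v}{y_v}\cdot\sum x_vy_v\le|W|\,\alpha(H).\qquad∎$$

It remains to find a short list of sets $W$ such that every $H$ is mostly covered by one of size $O(\Delta\alpha)$. We do this by subspace enumeration, as in [Kol10, ABS10].

*Proof of Theorem 1.3.* Let $A$ be the adjacency matrix of $G$, and let $\theta=\lceil4\sqrt\Delta\rceil$. Let $k$ be the number of eigenvalues of absolute value above $\theta$. For $\ell=\lceil g/2\rceil-1$, every closed walk of length $2\ell$ traces a tree. Hence $k\theta^{2\ell}\le\operatorname{tr}A^{2\ell}\le n(4\Delta)^\ell$, and so $k\le4n/2^g$.

For nonempty $J\subseteq V$, expand $A\mathbf 1_J$ in a fixed orthonormal eigenbasis. Round the coefficients of the $k$ large eigenvalues to multiples of $1/n$, and discard the others. The resulting vector $h_J$ takes only $n^{O(k)}$ values as $J$ varies, and
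$$\|A\mathbf 1_J-h_J\|_2\le\theta\sqrt{|J|}+1\le2\theta\sqrt{|J|}.$$
So the two vectors differ by $\theta/4$ or more on at most $64|J|$ vertices. Our LP consists of $x\in[0,1]^V$ and the inequalities of Lemma 5.3 for the sets $W_J=\{v:h_J(v)\ge\theta/2\}$. It has the stated size.

Given a nonempty $H$, successively remove $\theta$ maximal independent sets from it, and let $J$ be their union. Then $|J|\le\theta\alpha$, and every vertex of $H$ outside $J$ has at least $\theta$ neighbors in $J$. Therefore
$$|V(H)\setminus W_J|\le65|J|\le65\theta\alpha.$$
At most $4\Delta|J|/\theta$ vertices of $G$ have $\theta/4$ or more neighbors in $J$. Therefore $|W_J|\le(4\Delta+64\theta)\alpha$. By Lemma 5.3,
$$x(H)\le\big(65\theta+\sqrt{4\Delta+64\theta}\,\big)\alpha=O(\sqrt\Delta)\,\alpha.\qquad∎$$

## 6 Discussion of related problems

The best factor of polynomial-size SDPs lies between $\Delta/2^{O(\log^{3/4}\Delta)}$ and $\tilde O(\Delta/\log^3\Delta)$. This settles the exponent, but we do not know whether the gain over $\Delta$ is only polylogarithmic.

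Theorem 1.3 shows that the size bound in Theorem 1.1 cannot be raised to $2^{\Omega(n)}$ for graphs of logarithmic girth. It remains open whether every bounded-degree graph has a relaxation of size $2^{o(n)}$ with factor $\Delta^{1-\Omega(1)}$.

For vertex cover, one may ask whether polynomial-size LPs can beat the factor $2-\Delta^{-1+o(1)}$. Our construction does not decide this, because the sets $I_x$ occupy at most a $2^{-b}$ fraction of an instance, and one would need nearly one half.

## A Proof of Lemma 3.2

Choose the $dm$ scopes and their right-hand sides $z^0_e$ independently and uniformly.

*Goodness.* Put $\xi=\delta/(8(r+1))$. For fixed $a$, $(W_p)_p$ and $Y$, the probability in (3.1) is an average of $dm$ independent indicators, each of mean $\frac{|Y|}{|Z|}\prod_p\frac{|W_p|}m$. It deviates from this mean by more than $\xi$ with probability at most $2\exp(-2\xi^2dm)$. There are $(2|\mathbb F|)^{rm}2^{|Z|}$ choices of $a$, $(W_p)_p$ and $Y$. For a large enough integer $d$, with high probability none of them deviates by more than $\xi$.

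In particular, $|\mu(W_p)-|W_p|/m|\le\xi$ for every $W_p$. Replacing each $|W_p|/m$ by $\mu(W_p)$ changes the product by at most $r\xi$. This proves (3.1).

*Uniformity.* Suppose that $j$ scopes cover at most $(r-3/2)j$ variables. When their $rj$ entries are exposed in order, at least $3j/2$ of them repeat an earlier entry. Each repetition has conditional probability at most $j/m$. So the probability that this happens for some set of $j\le\gamma m$ scopes is at most
$$\sum_{1\le j\le\gamma m}\binom{dm}j2^{rj}\Big(\frac jm\Big)^{3j/2}\le\sum_{j\ge1}\big(3d\,2^r\sqrt\gamma\big)^j\le\frac13,$$
provided that $\gamma$ is small enough. Fix an outcome in which it does not happen and $z^0$ is good.

Among any $j$ scopes with $1\le j\le\gamma m$, more than $(r-3)j$ variables then occur exactly once. So one of these scopes, say $e$, has $r-2$ variables that occur in none of the others. The map $\sigma$ is injective on the vectors supported on any given $r-2$ coordinates, since a codeword with two zero entries is zero. It therefore maps these vectors bijectively onto $Z$.

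Consequently $\sigma(x_e)$ is uniform and independent of the values of $\sigma$ on the other $j-1$ scopes. Induction on $j$ completes the proof. ∎
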